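# Existence Theorems without Compactness for Hemivariational Inequalities with Multi-Well, One-Dimensional and Generic Material Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove existence of exact solutions for hemivariational inequalities whose nonconvex superpotential acts on the highest derivatives of a vector-valued unknown. The problem must derive from a coercive energy with power growth, and the convex constraint set must tolerate small interior oscillations. Three classes of laws are treated. The first consists of minima of finitely many quasiconvex phases under a gap condition; for homogeneous linearly elastic phases this condition holds if no two phases are tangent. The second consists of a linearly elastic energy plus an arbitrary locally Lipschitz function of one strain component. The third is a residual set of $C^1$ integrands. The loads are arbitrary, and the energy need not have a minimizer. An example shows that, for general linear operators, compactness cannot be omitted from the known theorem of Hartman–Stampacchia type.

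**Key words:** Hemivariational inequalities, Nonmonotone stress–strain laws, Multi-well energies, Ekeland's principle, Young measures

## 1. Introduction and the main results

Panagiotopoulos, Fundo and Rădulescu ([19], Theorem 2) extended the Hartman–Stampacchia theorem [10] to the inequality

$$\langle Au,v-u\rangle+\int_\Omega j^0(x,Tu;Tv-Tu)\,dx\ge 0\qquad\text{for all }v\in K. \tag{1}$$

Here $K$ is a bounded closed convex subset of a reflexive space, $A$ is monotone and continuous on finite dimensional subspaces, $j^0$ is Clarke's derivative [4], and $T$ is a *compact* linear operator into $L^p(\Omega;\mathbf R^k)$. Compactness admits nonmonotone laws for the displacement or its trace. It excludes nonmonotone laws for the strain, which describe softening, damage and phase changes. The usual substitutes for compactness, pseudomonotonicity or smallness of the nonmonotone part [15, 18], restore the ellipticity that these laws lack.

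Minimization does not help directly, since multi-well energies often have no minimizer [2]. Their relaxation [6, 12, 17] gives averaged fields, which need not obey the original law. Convex integration [13, 16] gives exact solutions for laws with a special geometry and for data admitting suitable subsolutions. Ball and James [3] obtain local minimizers when the wells are incompatible, and Ball [1] asks for general methods of producing equilibria other than global minimizers. Pedregal [20] studies Euler–Lagrange equations, including systems, for regular coercive nonconvex integrands. We know of no earlier theorem for arbitrary data that covers the nonsmooth vectorial laws of Theorems 1 and 2 below.

Let $\Omega\subset\mathbf R^N$ be a bounded Lipschitz domain and let $V=W^{m,p}(\Omega;\mathbf R^d)$, where $m\ge1$ and $1<p<\infty$. Let

$$Tu=L\nabla^m u,$$

where $L$ maps the space of values of $\nabla^m u$ linearly onto $\mathbf R^k$. The gradient, the linearized strain and the curvature of a plate are examples. We denote by $\Lambda$ the closure of $\{L(a\otimes n\otimes\dots\otimes n):a\in\mathbf R^d,\ n\in\mathbf R^N\}$. It is a symmetric cone which spans $\mathbf R^k$.

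The whole stored energy is included in $j$, while loads and lower order terms form a functional $G$. Put

$$E(v)=\int_\Omega j(x,Tv)\,dx+G(v).$$

The following assumptions are in force in Theorems 1–4 and Corollary 1.

**(j)** The function $j$ is Carathéodory and locally Lipschitz in $y\in\mathbf R^k$, with $j(\cdot,0)\in L^1(\Omega)$. There are $h_0\in L^1(\Omega)$, $h_1\in L^{p/(p-1)}(\Omega)$ and a constant $h_2$ such that
$$j(x,y)\ge-h_0(x),\qquad |z|\le h_1(x)+h_2|y|^{p-1}\quad\text{for all }z\in\partial j(x,y).$$

**(K)** The set $K\subset V$ is nonempty, closed and convex. Moreover, $\operatorname{dist}(v+\varphi_n,K)\to0$ whenever $v\in K$ and the functions $\varphi_n\in C_c^\infty(\Omega;\mathbf R^d)$ are bounded in $W^{m,\infty}$, tend to zero uniformly, and are supported in a fixed compact subset of $\Omega$.

**(E)** The functional $G:V\to\mathbf R$ is locally Lipschitz and sequentially weakly continuous, and the sets $\{v\in K:E(v)\le c\}$ are bounded.

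Condition (K) holds for bilateral and unilateral boundary conditions. It also holds for obstacles, provided that some $v_0\in K$ stays at a positive distance from them on each compact subset of $\Omega$. Indeed, $(1-t)v+tv_0+\varphi_n$ then belongs to $K$ for fixed $t\in(0,1)$ and large $n$.

We study the problem

**(P)** Find $u\in K$ such that
$$\int_\Omega j^0(x,Tu;Tv-Tu)\,dx+G^0(u;v-u)\ge0\qquad\text{for all }v\in K.$$

For $j$ of class $C^1$ in $y$, linear $G$ and affine $K$, this is the weak form of the Euler–Lagrange system.

**DEFINITION 1.** *Problem (P) has **low energy solutions** if for every $v_0\in K$ it has a solution $u$ with $E(u)\le E(v_0)$.*

In that case (P) has infinitely many solutions whenever $E$ has no minimizer on $K$.

**DEFINITION 2.** *Let $Y=(0,1)^N$. For continuous $W:\mathbf R^k\to\mathbf R$ put*
$$QW(y)=\inf\Big\{\int_YW(y+T\varphi)\,ds:\ \varphi\in C_c^\infty(Y;\mathbf R^d)\Big\}.$$
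*The function $W$ is **quasiconvex** if $QW=W$.*

For integrands depending on $x$, the operation $Q$ is applied with $x$ fixed. Our first result concerns materials with several phases.

**THEOREM 1.** *Let $j=\min\{W_1,\dots,W_M\}$, $M\ge2$, where each $W_i$ satisfies (j) and is quasiconvex in $y$. Suppose that for some $\delta>0$,*
$$\max\{W_i(x,y),W_l(x,y)\}\ge Qj(x,y)+\delta\qquad(i\ne l) \tag{2}$$
*for a.e. $x$ and all $y$. Then (P) has low energy solutions. They can be chosen so that, at a.e. point $(x,Tu(x))$, one of the $W_i$ lies below all the others by at least $\delta/2$.*

Condition (2) can be verified without knowing $Qj$.

**COROLLARY 1.** *Let $p=2$ and $j=\min_iW_i$, where the finitely many $W_i$ satisfy (j), are quasiconvex in $y$, and have gradients $DW_i$ that are Lipschitz in $y$, uniformly in $x$. Suppose that*
$$\operatorname*{ess\,inf}_{x}\ \inf_y\big(|W_i-W_l|+|DW_i-DW_l|\big)>0\qquad(i\neq l). \tag{3}$$
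*Then (2) holds for some $\delta>0$. Moreover, there is $r>0$ such that the low energy solutions $u$ can be chosen to minimize $E$ among all $v\in K$ with $\|Tv-Tu\|_\infty\le r$.*

**REMARK 1.** Let $W_i(y)=\frac12C_i(y-e_i)\cdot(y-e_i)+w_i$ with symmetric positive definite $C_i$. The difference $f=W_i-W_l$ is a polynomial of degree at most two. Either $|Df|$ is bounded away from zero, or $f$ has a single critical value $f_0$ and $|f-f_0|\le C|Df|^2$. Thus (3) says exactly that no two graphs are tangent. For each pair of phases this excludes at most one value of $w_i-w_l$. Nothing is excluded if the moduli are equal and the $e_i$ are distinct. No compatibility or incompatibility of the wells is required.

**REMARK 2.** The solutions of Theorem 1 also solve (P) for any superpotential that agrees with $j$ wherever one phase lies below the others by more than $\delta/4$. In particular, the corners of $j$ may be rounded off into softening branches.

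For a law that involves a single component of $Tu$, no condition on the shape of the law is needed.

**THEOREM 2.** *Let $p=2$ and*
$$j(x,y)=\tfrac12C(x)y\cdot y+g(x,\ell(x)\cdot y),$$
*where $C$ is bounded, measurable, symmetric and uniformly positive definite, and $\ell$ is a measurable field of unit vectors. Let $g$ be any Carathéodory function for which $j$ satisfies (j). Then (P) has low energy solutions.*

For linear $G$, this is inequality (1) with a linear principal part and with the noncompact scalar operator $\ell\cdot T$ in the superpotential.

Next let $j$ be independent of $x$. For $h>0$ put
$$S_h(j)=\big\{y:\ j(y)\le\tfrac12\big(j(y+\zeta)+j(y-\zeta)\big)\ \text{ for all }\zeta\in\Lambda,\ |\zeta|\le h\big\}.$$
Let $X$ be the Banach space of $C^1$ functions on $\mathbf R^k$ with finite norm $|j(0)|+\sup_y|Dj(y)|/(1+|y|^{p-1})$. Let $X_+$ be its open subset defined by $\liminf_{|y|\to\infty}j(y)/|y|^p>0$.

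**THEOREM 3.** *(a) If $j=j(y)$ and every set $S_h(j)$ is totally disconnected, then (P) has low energy solutions.*

*(b) The hypothesis of (a) holds on a dense $G_\delta$ subset of $X_+$, which does not depend on $\Omega$, $K$ or $G$.*

All three theorems come from one principle. We penalize, in $L^1$, the changes of a function $\theta(x,Tv)$ that records the phase of the material. This prevents the formation of ever finer mixtures. If $\theta$ is flat at every state that can actually occur, the penalty exerts no force and disappears from the equilibrium condition.

A probability measure $\nu$ on $\mathbf R^k$, with finite $p$-th moment and barycentre $\bar\nu$, will be called a *microstructure* if $W(\bar\nu)\le\int W\,d\nu$ for every quasiconvex $W$ with $|W(y)|\le C(1+|y|^p)$.

**DEFINITION 3.** *Let $\theta(x,y)$ be bounded and satisfy (j). Put $J_c=j+|\theta-c|$ for $c\in\mathbf R$. A point $y$ is **stable** at $x$ if $QJ_c(x,y)=j(x,y)$ for $c=\theta(x,y)$. We call $\theta$ an **order parameter** for $j$ if, for a.e. $x$:*

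*($\theta_1$) the function $\theta(x,\cdot)$ is differentiable, with zero derivative, at every stable point;*

*($\theta_2$) if a microstructure $\nu$ is supported by stable points at which $\theta(x,\cdot)$ has one value $c$, and if $\int j(x,\cdot)\,d\nu\le QJ_c(x,\bar\nu)$, then*
$$\theta(x,\bar\nu)=c\qquad\text{and}\qquad j(x,\bar\nu)\le\int j(x,\cdot)\,d\nu .$$

**THEOREM 4.** *Let $\theta$ be an order parameter for $j$, and let $v_0\in K$. Then there is $u\in K$ with $E(u)\le E(v_0)$ such that $Tu(x)$ is stable for a.e. $x$ and*
$$E(u)\le E(v)+\int_\Omega|\theta(x,Tv)-\theta(x,Tu)|\,dx\qquad\text{for all }v\in K. \tag{4}$$
*This $u$ solves (P).*

Inequality (4) has the form of the stability condition for rate-independent processes [14]. The use of Ekeland's principle in an $L^1$ metric goes back to [7]. A discrete relative of our argument, in which every change of colour costs a definite amount of energy, appears in [5]. The new ingredient is an order parameter for which the penalized problem is attained and its solution solves the *unpenalized* one.

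The differential structure of $T$ cannot be replaced by continuity alone.

**PROPOSITION 1.** *There are a Hilbert space $H$, a closed ball $K\subset H$, a continuous strongly monotone affine potential operator $A$ and a linear isometry $T:H\to L^2(0,1)$ such that (1), with $j(y)=-\sqrt{\pi/2}\,|y|$, has no solution.*

We do not settle (P) for every $j$ satisfying (j). In particular, we do not cover multi-well energies that violate (2), nonpotential principal parts, or energies that blow up under compression.

The following lemma is a version of the classical relaxation construction (cf. [6]) adapted to (K).

**LEMMA 1.** *(a) If $W$ is continuous and $\zeta\in\Lambda$, then $QW(y)\le\frac12\big(W(y+\zeta)+W(y-\zeta)\big)$.*

*(b) If $J$ satisfies (j), then for every $v\in K$,*
$$\inf_{w\in K}\Big\{\int_\Omega J(x,Tw)\,dx+G(w)\Big\}\le\int_\Omega QJ(x,Tv)\,dx+G(v).$$

*Proof.* (a) By continuity we may assume that $\zeta=L(a\otimes n\otimes\dots\otimes n)$ with $n\ne0$. Let $h$ be smooth and $1$-periodic, with $|h^{(m)}|\le1$, and let $h^{(m)}$ take each of the values $\pm1$ on almost half of a period. For a cut-off function $\rho$ on $Y$, the field $\varphi_t(s)=t^{-m}\rho(s)h(t\,n\cdot s)a$ satisfies
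$$T\varphi_t=\rho\,h^{(m)}(t\,n\cdot s)\,\zeta+O(1/t).$$
Let $t\to\infty$, and then let $\rho$ and $|h^{(m)}|$ tend to $1$.

(b) Choose $\varphi_1=0,\varphi_2,\dots$ dense in $C_c^\infty(Y;\mathbf R^d)$ for the $C^m$ norm. Then
$$QJ=\inf_iJ^i,\qquad\text{where }J^i(x,y)=\int_YJ(x,y+T\varphi_i(s))\,ds. \tag{5}$$
The functions $a_i=J^i(\cdot,Tv)$ are integrable and bounded below by one integrable function. Given $\eta>0$, choose $I$ such that $\int_\Omega\min_{i\le I}a_i\le\int_\Omega QJ(x,Tv)+\eta$. Approximate the sets on which the minimum is attained by finite unions of cubes. This gives finitely many disjoint cubes $Y_\alpha=x_\alpha+\lambda_\alpha Y\Subset\Omega$ and indices $i(\alpha)$ such that
$$\sum_\alpha\int_{Y_\alpha}a_{i(\alpha)}\,dx+\int_{\Omega\setminus\bigcup Y_\alpha}a_1\,dx\le\int_\Omega QJ(x,Tv)\,dx+2\eta. \tag{6}$$
Extend the $\varphi_i$ periodically. Put $\psi_n(x)=(\lambda_\alpha/n)^m\varphi_{i(\alpha)}\big(n(x-x_\alpha)/\lambda_\alpha\big)$ on $Y_\alpha$, and $\psi_n=0$ elsewhere. By the Riemann–Lebesgue lemma, $\int_\Omega J(x,Tv+T\psi_n)\,dx$ tends to the left side of (6).

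By (K), there are $w_n\in K$ with $\|w_n-v-\psi_n\|\to0$. The integral functional is Lipschitz on bounded sets, by (j). Also $w_n\rightharpoonup v$, so $G(w_n)\to G(v)$. Since $\eta$ is arbitrary, the assertion follows. □

## 2. Proof of the theorems

We begin with Theorem 4, on which Theorems 1–3 depend.

### 2.1. PROOF OF THEOREM 4

We use the following facts on Young measures; see [11] for $m=1$ and [8] in general. If $v_n\rightharpoonup u$ in $V$, then a subsequence of $(Tv_n)$ generates a family $(\nu_x)$ such that, for a.e. $x$, $\nu_x$ is a microstructure with barycentre $Tu(x)$. Along this subsequence,
$$\int_\Omega\int F(x,y)\,d\nu_x(y)\,dx\le\liminf_{n\to\infty}\int_\Omega F(x,Tv_n)\,dx \tag{7}$$
for every Carathéodory function $F$ bounded below by an integrable function of $x$. By monotone convergence, (7) extends to increasing limits of such functions.

*Step 1. Choice of the phase distribution.*

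By (j) and (E), the energy is bounded below on $K$. For $\chi\in L^1(\Omega)$ define
$$\Phi(\chi)=\inf\Big\{\liminf_{n\to\infty}E(v_n):\ v_n\in K,\ \ \theta(\cdot,Tv_n)\to\chi\text{ in }L^1(\Omega)\Big\},$$
with $\inf\emptyset=+\infty$. A diagonal argument shows that $\Phi$ is lower semicontinuous on $L^1(\Omega)$ and that the infimum is attained when it is finite. Clearly $\Phi$ is bounded below, and $\Phi(\theta(\cdot,Tv))\le E(v)$ for $v\in K$.

Ekeland's principle [7], started at $\theta(\cdot,Tv_0)$, gives $\chi\in L^1(\Omega)$ such that
$$\Phi(\chi)\le E(v_0),\qquad \Phi(\chi)\le\Phi(\chi')+\|\chi'-\chi\|_1\quad\text{for all }\chi'\in L^1(\Omega).$$
Put $J(x,y)=j(x,y)+|\theta(x,y)-\chi(x)|$. This function satisfies (j). Taking $\chi'=\theta(\cdot,Tv)$, we find
$$\Phi(\chi)\le\int_\Omega J(x,Tv)\,dx+G(v)\qquad\text{for all }v\in K. \tag{8}$$
Lemma 1(b) improves this to
$$\Phi(\chi)\le\int_\Omega QJ(x,Tv)\,dx+G(v)\qquad\text{for all }v\in K. \tag{9}$$

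*Step 2. The limiting microstructure is supported by stable points of one phase.*

Choose $v_n\in K$ with $E(v_n)\to\Phi(\chi)$ and $\theta(\cdot,Tv_n)\to\chi$ in $L^1(\Omega)$. By (E), we may assume that $v_n\rightharpoonup u\in K$ and that $(Tv_n)$ generates $(\nu_x)$.

We have $\int_\Omega J(x,Tv_n)\,dx+G(v_n)\to\Phi(\chi)$. Applying (9) to $v_n$ and using $QJ\le J$, we obtain
$$\int_\Omega(J-QJ)(x,Tv_n)\,dx\to0.$$
By (5), $J-QJ$ is an increasing limit of nonnegative Carathéodory functions. In particular, it is lower semicontinuous in $y$.

Apply (7) to $J-QJ$ and to $|\theta-\chi|$. For a.e. $x$, both functions vanish $\nu_x$-a.e. By lower semicontinuity, they vanish on the support of $\nu_x$. Hence this support consists of stable points at which $\theta(x,\cdot)=\chi(x)$.

*Step 3. The weak limit belongs to the same phase.*

Put $e(x)=\int j(x,\cdot)\,d\nu_x$. By (7) and (9),
$$\int_\Omega e\,dx+G(u)\le\Phi(\chi)\le\int_\Omega QJ(x,Tu)\,dx+G(u). \tag{10}$$
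At a.e. point where $e(x)\le QJ(x,Tu(x))$, condition ($\theta_2$) applies and gives
$$\theta(x,Tu(x))=\chi(x),\qquad QJ(x,Tu(x))\le J(x,Tu(x))=j(x,Tu(x))\le e(x). \tag{11}$$
Thus $e\ge QJ(\cdot,Tu)$ a.e. in $\Omega$, and (10) forces equality a.e. Consequently (11) holds a.e., with equality throughout.

It follows that $Tu(x)$ is stable for a.e. $x$, and that $E(u)=\Phi(\chi)\le E(v_0)$. Since $\chi=\theta(\cdot,Tu)$, inequality (8) becomes (4).

*Step 4. The penalty exerts no force.*

Let $v\in K$, $w=v-u$ and $0<t<1$. By (4),
$$\frac{E(u+tw)-E(u)}t\ge-\int_\Omega\frac{|\theta(x,Tu+tTw)-\theta(x,Tu)|}t\,dx. \tag{12}$$
By (j), the difference quotients of both $\theta$ and $j$ are dominated by an integrable function of the form
$$\big(h_1+h_2(|Tu|+|Tw|)^{p-1}\big)|Tw|.$$
By ($\theta_1$), the integrand in (12) tends to zero a.e. as $t\downarrow0$. So the right side of (12) tends to zero. By Fatou's lemma, the upper limit of the left side is at most
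$$\int_\Omega j^0(x,Tu;Tw)\,dx+G^0(u;w).$$
Hence $u$ solves (P). □

### 2.2. PROOF OF THEOREM 1

Put $c_i=i\delta/(2M)$ and
$$\theta=\sum_{i=1}^Mc_i\min\Big\{1,\ \frac4\delta\Big(\min_{l\ne i}W_l-W_i\Big)^+\Big\}.$$
At each point at most one term is nonzero, so $0\le\theta\le\delta/2$. The function $\theta$ satisfies (j), being a bounded Lipschitz function of $(W_1,\dots,W_M)$. It equals $c_i$ wherever $W_l-W_i\ge\delta/4$ for all $l\ne i$.

We fix $x$ and omit it from the notation. For $0\le c\le\delta/2$ we have
$$QJ_c\le Qj+\delta/2. \tag{13}$$
Condition (2) gives the implication
$$W_i(y)\le Qj(y)+\delta/2\quad\Longrightarrow\quad W_l(y)\ge W_i(y)+\delta/2\ \text{ for all }l\ne i. \tag{14}$$
When the premise of (14) holds, $j=W_i$ and $\theta=c_i$ in a neighbourhood of $y$.

If $y$ is stable and $j(y)=W_i(y)$, then the premise holds by (13). This proves ($\theta_1$).

Now let $\nu$ be as in ($\theta_2$). By what we have just shown, $c=c_i$ for one index $i$, and $j=W_i$ on the support of $\nu$. Since $W_i$ is quasiconvex,
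$$W_i(\bar\nu)\le\int j\,d\nu\le QJ_c(\bar\nu)\le Qj(\bar\nu)+\delta/2 .$$
By (14), $\theta(\bar\nu)=c_i$ and $j(\bar\nu)=W_i(\bar\nu)\le\int j\,d\nu$. This proves ($\theta_2$).

Theorem 4 now gives low energy solutions. The last assertion follows from (14), because $Tu(x)$ is stable. □

### 2.3. PROOF OF COROLLARY 1

Let $\mu>0$ be a common Lipschitz constant of the $DW_i$, and put $f=W_l-W_i$ for $l\neq i$. By Lemma 1(a), for $\zeta\in\Lambda$,
$$Qj(y)\le\tfrac12\big(W_l(y+\zeta)+W_i(y-\zeta)\big)\le\tfrac12(W_i+W_l)(y)+\tfrac12Df(y)\cdot\zeta+\tfrac\mu2|\zeta|^2 .$$
Since $\Lambda$ is a symmetric cone spanning $\mathbf R^k$, there is $\alpha>0$ such that every $z\in\mathbf R^k$ admits a unit vector $\zeta\in\Lambda$ with $z\cdot\zeta\le-\alpha|z|$. Optimizing the length of $\zeta$ gives
$$Qj\le\tfrac12(W_i+W_l)-\gamma|Df|^2,\qquad\gamma=\alpha^2/(8\mu). \tag{15}$$
Therefore $\max\{W_i,W_l\}-Qj\ge\frac12|f|+\gamma|Df|^2$, and (3) implies (2).

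Let $\theta$ be as in Section 2.2, and let $y$ be stable with $j(y)=W_i(y)$. Then $f(y)\ge\delta/2$ by (14). By (13) and (15),
$$\gamma|Df(y)|^2\le\tfrac12f(y)+\tfrac12\delta\le\tfrac32f(y).$$
Hence there is $r>0$, depending only on $\gamma$, $\mu$ and $\delta$, such that
$$f(y+\eta)\ge f(y)-|Df(y)|\,|\eta|-\mu|\eta|^2\ge\tfrac12f(y)\ge\tfrac14\delta\qquad\text{for }|\eta|\le r.$$
This holds for every $l\neq i$, so $\theta$ is constant on the closed ball of radius $r$ about $y$. The integral in (4) therefore vanishes when $\|Tv-Tu\|_\infty\le r$. □

### 2.4. PROOF OF THEOREM 2

The law $g$ may oscillate on all scales, so the order parameter is built as a staircase with infinitely many steps. The same construction serves for Theorem 3.

We consider two cases: either $U$ is an open interval and $\Lambda_0=\mathbf R$, or $U=\mathbf R^k$ and $\Lambda_0=\Lambda$. For continuous functions $w,\tau$ on $U$ put
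$$D_\tau(y)=\sup\Big\{w(y)-\frac12\sum_\pm\big(w(y\pm\zeta)+|\tau(y\pm\zeta)-\tau(y)|\big):\ \zeta\in\Lambda_0,\ y\pm\zeta\in U\Big\}.$$
This function is nonnegative and lower semicontinuous. Moreover,
$$D_{\tau'}\ge D_\tau-\operatorname{osc}(\tau'-\tau). \tag{16}$$

**LEMMA 2.** *Let $w$ be continuous on $U$. In the second case, assume that every $S_h(w)$ is totally disconnected. Then there is $\tau\in C^1(U)$, with $0\le\tau\le1$ and $|\nabla\tau|\le1$, such that $\nabla\tau=0$ on $\{D_\tau=0\}$. In addition:*

*(a) In the first case, $\tau$ is nondecreasing and $w$ is convex on every interval on which $\tau$ is constant. If $U=\mathbf R$ and $w$ is a Carathéodory function on $\Omega\times\mathbf R$, then $\tau$ can be chosen Carathéodory.*

*(b) In the second case, $\tau$ is injective on $\{D_\tau=0\}$.*

*Proof.* Put $\tau_0=0$ and $\varepsilon_0=1$. Given $\tau_{n-1}$, we shall choose a compact set $Z_n\subset\{D_{\tau_{n-1}}>0\}$ and a smooth function $\beta_n:U\to[0,1]$ whose values outside $Z_n$ are $0$ or $1$. Let $m_n>0$ be the minimum of $D_{\tau_{n-1}}$ on $Z_n$, with $m_n=\infty$ if $Z_n$ is empty. Define
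$$\varepsilon_n=\frac14\min\Big\{\varepsilon_{n-1},\ m_n,\ \frac{2^{-n}}{1+\|\nabla\beta_n\|_\infty}\Big\},\qquad\tau_n=\tau_{n-1}+\varepsilon_n\beta_n .$$
The series $\tau=\sum_n\varepsilon_n\beta_n$ converges in $C^1$ and satisfies the stated bounds.

Since $\sum_{n\ge i}\varepsilon_n\le m_i/3$, inequality (16) shows that $D_\tau$, and each $D_{\tau_n}$ with $n\ge i$, is positive on $Z_i$. Thus $\{D_\tau=0\}$ meets none of the sets $Z_i$, and $\nabla\tau$ vanishes on it. It remains to choose $Z_n$ and $\beta_n$.

(a) Enumerate the open intervals $I_n\Subset U$ with rational endpoints. Suppose that $D_{\tau_{n-1}}$ is positive somewhere in $I_n$. By lower semicontinuity, it is positive on a nondegenerate closed interval $Z_n\subset I_n$ with rational endpoints. Take the first such interval in a fixed enumeration. Let $\beta_n$ be a fixed smooth nondecreasing step from $0$ to $1$, rescaled to $Z_n$. If instead $D_{\tau_{n-1}}=0$ on $I_n$, take $Z_n=\emptyset$ and $\beta_n=0$.

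Suppose that $\tau$ is constant on an interval $I$. Then so is every $\beta_i$. For each $I_n\subset I$ the second alternative must have occurred, so $D_{\tau_{n-1}}=0$ on $I_n$. Since $\tau_{n-1}$ is constant there, $w$ is midpoint convex on $I_n$. By continuity, $w$ is convex on $I$.

For the dependence on $x$, suppose that $\tau_{n-1}$ is Carathéodory. Restricting $\zeta$ to the rationals shows that $D_{\tau_{n-1}}$ is an increasing limit of Carathéodory functions. Its minimum over a fixed compact interval is the limit of their minima, and is therefore measurable in $x$. Hence the choice of $Z_n$ and the number $\varepsilon_n$ are measurable in $x$, and $\tau_n$ is Carathéodory.

(b) Enumerate the pairs of concentric open balls $B_n\Subset B_n'$ with rational centres and radii. The compact set
$$S=\{D_{\tau_{n-1}}=0\}\cap\overline{B_n'}$$
has positive distance from $Z_1\cup\dots\cup Z_{n-1}$. Outside this union, $\tau_{n-1}$ is locally constant. Hence $S\subset S_h(w)$ for some $h>0$, and $S$ is totally disconnected.

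We may therefore split $S$ into disjoint compact sets $F_1\supset S\cap\overline{B_n}$ and $F_0\supset S\cap\partial B_n'$. The closed sets $F_1\cup\overline{B_n}$ and $F_0\cup(\mathbf R^k\setminus B_n')$ are disjoint. Choose $\beta_n$ equal to $1$ near the first and to $0$ near the second. The closure $Z_n$ of $\{0<\beta_n<1\}$ is then a compact subset of $\{D_{\tau_{n-1}}>0\}$.

Let $y\ne y'$ belong to $\{D_\tau=0\}$. Every $\beta_n$ takes the value $0$ or $1$ at these points, and some $\beta_n$ separates them. For the first such $n$,
$$|\tau(y)-\tau(y')|\ge\varepsilon_n-\sum_{i>n}\varepsilon_i>0.\qquad\square$$

We now prove Theorem 2. Put
$$\kappa(x)=\min\{C(x)\zeta\cdot\zeta:\ \zeta\in\Lambda,\ \ell(x)\cdot\zeta=1\}.$$
The minimum is attained at some $\zeta_x$, because $\Lambda$ is closed and spans $\mathbf R^k$. The function $\kappa$ is measurable, since $1/\kappa$ is the supremum of $(\ell\cdot\zeta)^2/(C\zeta\cdot\zeta)$ over a countable dense subset of $\Lambda\setminus\{0\}$. Write
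$$j(x,y)=q(x,y)+w(x,\ell(x)\cdot y),$$
where
$$q(x,y)=\tfrac12C(x)y\cdot y-\tfrac12\kappa(x)(\ell(x)\cdot y)^2,\qquad w(x,t)=\tfrac12\kappa(x)t^2+g(x,t).$$
The quadratic form $q(x,\cdot)$ is nonnegative on $\Lambda$, so it is quasiconvex by Plancherel's formula. Since $q(x,\zeta_x)=0$, it is affine on every line parallel to $\zeta_x$.

Apply Lemma 2(a) to $w$, and put $\theta(x,y)=\tau(x,\ell(x)\cdot y)$. This function is bounded and satisfies (j). We fix $x$ and omit it.

Let $y$ be stable. Apply Lemma 1(a) to $J_c$, with $c=\theta(y)$ and $\zeta=s\zeta_x$ for any $s\in\mathbf R$. The terms containing $q$ cancel, and we obtain $D_\tau(\ell\cdot y)=0$. Hence $\tau'(\ell\cdot y)=0$, which proves ($\theta_1$).

A level set of $\theta$ has the form $\{y:\ell\cdot y\in I\}$, where $I$ is a closed interval on which $w$ is convex. If a microstructure $\nu$ is supported in this set, then $\ell\cdot\bar\nu\in I$. The quasiconvexity of $q$ and the convexity of $w$ on $I$ give $j(\bar\nu)\le\int j\,d\nu$. This proves ($\theta_2$), and Theorem 4 applies. □

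### 2.5. PROOF OF THEOREM 3

(a) Apply Lemma 2(b) to $w=j$ and take $\theta=\tau$. By Lemma 1(a), every stable point belongs to $\{D_\tau=0\}$. This gives ($\theta_1$). The measures in ($\theta_2$) are Dirac masses, by injectivity, so ($\theta_2$) holds as well. Theorem 4 applies.

(b) Choose a basis of unit vectors $\zeta_1,\dots,\zeta_k\in\Lambda$, and let $y_1,\dots,y_k$ be the corresponding coordinates. Put
$$\Gamma_{n,r}=\{y:\ |y|\le n,\ y_i\in r\mathbf Z\text{ for some }i\}.$$
Let $O_n$ be the set of $j\in X_+$ such that $S_{1/n}(j)\cap\Gamma_{n,r}=\emptyset$ for some $r\in(0,1/n)$. This condition says that the continuous function
$$y\longmapsto\max_{\zeta\in\Lambda,\ |\zeta|\le1/n}\Big(j(y)-\tfrac12j(y+\zeta)-\tfrac12j(y-\zeta)\Big)$$
is positive on the compact set $\Gamma_{n,r}$. Hence $O_n$ is open.

To prove density, let $\psi$ be smooth and $1$-periodic, with $\psi(0)=1$ and $\psi(1/2)=0$. Given $j\in X_+$ and a small $\eta>0$, put
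$$\tilde j(y)=j(y)+\eta r\sum_{i=1}^k\psi(y_i/r),\qquad0<r<1/n.$$
Then $\|\tilde j-j\|_X\le C\eta$. If $|y|\le n$ and $y_i\in r\mathbf Z$, the uniform continuity of $Dj$ on bounded sets gives
$$\tilde j(y)-\tfrac12\tilde j(y+\tfrac r2\zeta_i)-\tfrac12\tilde j(y-\tfrac r2\zeta_i)=\eta r+o(r)\qquad(r\to0),$$
uniformly in $y$. Thus $\tilde j\in O_n$ for small $r$. By Baire's theorem, $\bigcap_nO_n$ is a dense $G_\delta$ subset of $X_+$.

Let $j$ belong to this intersection, let $F\subset S_h(j)$ be connected, and let $y\in F$. For large $n$ we have $F\subset S_{1/n}(j)$, and the grid cell containing $y$ has its boundary in $\Gamma_{n,r}$. So $F$ lies in that cell, whose diameter is $O(1/n)$. Hence $F=\{y\}$. □

### 2.6. PROOF OF PROPOSITION 1

Let $H=L^2(0,1)$, let $K$ be the closed ball of radius $4$ about zero, and put
$$(Au)(s)=(s+\tfrac14)u(s)-2s .$$
Let $T$ map an orthonormal basis of $H$ to independent standard Gaussian variables on the probability space $(0,1)$.

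For $u=0$, the integral in (1) equals $\|v\|$. Thus $u=0$ is not a solution, because $\|2s\|=2/\sqrt3>1$.

Let $u\ne0$. Then $Tu\ne0$ a.e., and independence of $Tu$ from the images of vectors orthogonal to $u$ gives
$$\int_0^1j^0(Tu;Tw)\,dx=-\frac{(u,w)}{\|u\|}.$$
A solution therefore satisfies
$$(s+\alpha)u=2s,\qquad\alpha=\tfrac14-\|u\|^{-1}+\lambda,$$
where $\lambda\ge0$, and $\lambda=0$ unless $\|u\|=4$.

If $\|u\|=4$, then $\alpha\ge0$ and $|u|\le2$, which is impossible. Hence $\|u\|<4$, $\lambda=0$ and $\alpha<0$. Square integrability of $u$ forces $\alpha<-1$, and then $|u(s)|\ge2s/|\alpha|$. This gives $\|u\|>1/|\alpha|$, contradicting $\|u\|^{-1}=\frac14+|\alpha|$. □

## 3. Applications

### 3.1. MULTIPHASE AND FIBRE-REINFORCED SOLIDS IN CONTACT

Let $p=2$, $d=N$ and $Tu=\varepsilon(u)=\frac12(\nabla u+\nabla u^T)$. Prescribe the displacement on a part of $\partial\Omega$ of positive measure, and impose a Signorini condition on another part. Assume that the resulting set $K$ is nonempty. Put
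$$G(v)=-\langle f,v\rangle+\int_{\Gamma}j_1(x,v)\,d\Gamma,$$
where $f\in V^*$ and $\Gamma\subset\partial\Omega$. The Carathéodory function $j_1$ describes nonmonotone friction or adhesion. We assume that it is Lipschitz in $v$, uniformly in $x$, and that $j_1(\cdot,0)$ is integrable.

Condition (K) holds. If $j\ge c|y|^2-h_0$ with $c>0$, then (E) follows from Korn's inequality and the compactness of the trace. By Fatou's lemma, every solution of (P) satisfies
$$\int_\Omega j^0(x,\varepsilon(u);\varepsilon(v-u))\,dx+\int_\Gamma j_1^0(x,u;v-u)\,d\Gamma\ge\langle f,v-u\rangle\qquad\text{for all }v\in K. \tag{17}$$

Take finitely many linearly elastic phases $W_i$, no two of which are tangent, and any measurable field of rotations $R(x)$. Condition (3) is invariant under rotations, so Corollary 1 applies to the polycrystal
$$j(x,y)=\min_iW_i\big(R(x)^TyR(x)\big).$$
For every load, (17) has solutions with a pure phase at a.e. point. They are local minimizers for the uniform norm of the strain, and their energies come arbitrarily close to the infimum.

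The static energy of partial brittle damage [9],
$$j(y)=\min\{\tfrac12Cy\cdot y,\ \tfrac12C'y\cdot y+w\},\qquad C,C'>0,\quad w>0,$$
is always covered, since the difference of the two phases has the nonzero critical value $w$.

Finally, take $\ell(x)=n(x)\otimes n(x)$ in Theorem 2, where $n$ is a measurable field of unit vectors. This solves (17) for an elastic body reinforced by fibres with an arbitrary nonmonotone multivalued law, subject only to (j) and coercivity.

### 3.2. SHEAR SOFTENING IN PLANE STRAIN

In the setting of Section 3.1, let $N=2$ and consider the Hencky law
$$j(y)=b(\operatorname{tr}y)^2+g(|y^D|),\qquad b>0,$$
where $y^D$ is the deviator. Assume that $g$ is locally Lipschitz on $[0,\infty)$ and that
$$g(r)\ge cr^2-C,\qquad\omega(r)\le g'(r)\le C(1+r)\quad\text{for a.e. }r,$$
where $c>0$ and $\omega$ is continuous and positive on $(0,\infty)$. Thus the shear stress $g'$ is positive, but may rise and fall arbitrarily often. We show that (P) has low energy solutions.

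We may assume that $\omega\le1$ and $\omega(0+)=0$. Apply Lemma 2(a) to $g$ on $(0,\infty)$, and put
$$\theta(y)=\tilde\tau(|y^D|),\qquad\tilde\tau(r)=\frac12\int_0^r\omega\,\tau'\,dt .$$
The derivative of $\theta$ vanishes where $y^D=0$. Let $y$ be stable, with $r=|y^D|>0$. Every traceless symmetric $2\times2$ matrix belongs to $\Lambda$, so we may use Lemma 1(a) with $\zeta=sy^D/r$ and $|s|<r$. The increments of $\tilde\tau$ do not exceed those of $\tau$, so $D_\tau(r)=0$. Hence $\tau'(r)=0$, and ($\theta_1$) holds.

A level set $\{\theta=c\}$ has the form $\{|y^D|\in I\}$, where $I$ is a closed interval on which $g$ is convex. Let $\nu$ be a microstructure supported there, and put $r_0=\min I$ and $\bar r=|\bar\nu^D|$. If $\bar r\ge r_0$, then $\bar r\in I$, and Jensen's inequality and the monotonicity of $g$ give $j(\bar\nu)\le\int j\,d\nu$. If $\bar r<r_0$, then $g(r_0)-g(\bar r)>\tilde\tau(r_0)-\tilde\tau(\bar r)$, whence
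$$\int j\,d\nu\ge b(\operatorname{tr}\bar\nu)^2+g(r_0)>J_c(\bar\nu)\ge QJ_c(\bar\nu).$$
This case is excluded by the hypothesis of ($\theta_2$). Thus $\theta$ is an order parameter, and Theorem 4 applies.

### 3.3. A SOFTENING PLATE BETWEEN TWO RIGID SUPPORTS

We return to the adhesively supported plate of [19], Section 3.4, and allow the bending law itself to be nonmonotone. Let $N=2$, $V=H^2(\Omega)$, $Tv=\nabla^2v$ and
$$K=\{v\in H^2(\Omega):\ a_0\le v\le b_0\},$$
with constants $a_0<b_0$. The boundary is free. Put
$$G(v)=\int_{\Omega'}j_1(x,v)\,dx-\int_\Omega fv\,dx,$$
where $\Omega'\subset\Omega$ is the bonded region, $f\in L^2(\Omega)$, and the binding energy $j_1$ satisfies the scalar version of (j).

Condition (K) holds because the constant $(a_0+b_0)/2$ lies strictly between the supports. The set $K$ is bounded in $L^2(\Omega)$, and $G$ is bounded on $K$. Thus (E) holds whenever $j\ge c|y|^2-h_0$ with $c>0$.

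Under this coercivity assumption, let $j$ be a multi-well bending energy as in Corollary 1. Alternatively, as in Theorem 2, let $j$ be the Kirchhoff energy plus an arbitrary locally Lipschitz law for the curvature in one direction, subject to (j). In both cases there is a deflection $u\in K$ such that
$$\int_\Omega j^0(x,\nabla^2u;\nabla^2v-\nabla^2u)\,dx+\int_{\Omega'}j_1^0(x,u;v-u)\,dx\ge\int_\Omega f(v-u)\,dx$$
for all $v\in K$.
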